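\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{The largest quantum advantage in the information bottleneck\\ with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information bottleneck stores classical data $X$ in a small memory that should remain informative about a target $Y$. On some sources a quantum memory is known to beat a classical memory of equal size. We determine the largest possible advantage, to leading order in the number of qubits. Fix $\theta\in[0,1]$ and $\kappa>0$, and consider the sources on which $n$ qubits retain at least $\theta n$ bits of mutual information with $Y$. In the worst case, the best classical memory of $2^{\kappa n}$ bits retains
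\[
n\max\Big\{0,\ 1-\frac{1-\theta}{\min\{1,\nu\kappa\}}\Big\}+o(n)
\]
bits, where $\nu=2$ for classical targets and $\nu=1$ for quantum targets. If the quantum memory may have any dimension and only its max-information about $X$ is limited to $n$, then $\nu=1$ for both kinds of target. The formula rests on a simulation theorem valid for every source. For instance, when the target is classical, $100n^32^{n/2}$ classical bits come within five bits of any $n$-qubit memory. For quantum targets the same formula holds against classical memories of unlimited size whose mutual information with $X$ is at most $2^{\kappa n}$. For classical targets, the comparison with classical memories of unlimited size is not settled here.
\end{abstract}

\section{Introduction}

A learner rarely needs all of its data. The information bottleneck \cite{Tishby} makes this precise by encoding the data $X$ in a memory $T$, rewarding the mutual information $I(T:Y)$ with a target $Y$, and charging for what is stored. Its deterministic variant \cite{Strouse} charges $H(T)$ in place of $I(T:X)$. Quantum versions were introduced in \cite{Grimsmo} and studied further in \cite{Salek,Datta}. When $X$ is classical, the encoder can prepare either a quantum state or a classical record, and one wants to know how much the choice matters.

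Grimsmo and Still \cite{Grimsmo} argued that it does not matter if $Y$ is classical too. Hayashi and Yang \cite{HY} found a gap in that argument. They gave a source on which a quantum memory beats every classical memory of the same size, and proposed this as a basis for quantum advantage in learning. In their analytical example the quantum memory retains less than one extra bit, whatever its dimension. Much larger separations are known for other figures of merit, including one-way communication \cite{BJK,GKKRW,KR}, learning from data streams \cite{Zhao} and prediction \cite{Pred}. In particular, the hidden matching source of \cite{GKKRW} lets $n$ qubits retain about one bit that is inaccessible to $2^{n/2}o(1)$ classical bits. Exponential gaps as such are therefore not new. To our knowledge, it has not been determined how much of the relevant information in a quantum memory can be out of reach of a classical memory of a given size.

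We answer this question, for classical $X$ and in the worst case over sources, up to $o(n)$ bits (Theorem~\ref{thm:main}). The answer has three ingredients.

First, we prove a classical simulation theorem for arbitrary sources (Theorem~\ref{thm:sim}). It controls the mutual information itself, and it places no restriction on the size of the target. With a classical target, $100n^3 2^{n/2}$ bits retain as much as any $n$ qubits, up to five bits. This is far fewer than the $\Omega(2^n)$ bits needed to reproduce the statistics of a general measurement on $n$ qubits \cite{Montanaro}. Smaller classical memories retain an explicit part of the information.

Second, we give sources with classical targets on which the simulation is optimal. For every $r$, there is a source on which $n$ qubits retain at least $n-\log r$ bits, while $o(\sqrt r)$ classical bits retain $o(1)$ bits (Theorem~\ref{thm:signs}). If the quantum memory is limited in max-information and not in dimension, a variant over quasirandom groups raises the threshold from $\sqrt r$ to $r$ (Theorem~\ref{thm:groups}).

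Third, we show that a quantum target raises the threshold to $r$, up to a logarithm, even for memories of $n$ qubits. In this case the classical bound holds for memories of any size, and under joint encoding of any number of samples (Theorem~\ref{thm:quantum}).

It follows that, for $0\le\alpha\le1<\beta$, the largest gap between the classical and quantum optima of the objective function of \cite{HY}, at equal memory size $2^n$, is $(\beta-1)n-O(\log n)$ (Corollary~\ref{cor:objective}). We do not decide whether a quantum memory can beat classical memories of \emph{unlimited} size when both $X$ and $Y$ are classical.

Section~\ref{sec:problem} sets up the problem and states the trade-off. Section~\ref{sec:sim} proves the simulation theorem. Sections~\ref{sec:classical} and~\ref{sec:quantum} construct the sources with classical and quantum targets. Section~\ref{sec:tradeoff} combines these results, and Section~\ref{sec:discussion} discusses their scope.

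\section{The information bottleneck with limited memory}\label{sec:problem}

\subsection{Problem definition}

We write $\log$ for the binary logarithm, $h_2$ for the binary entropy, and $[d]=\{1,\dots,d\}$. Entropies are in bits. A \emph{source} is a state
\begin{equation}
\rho_{XY}=\sum_x P_X(x)\proj{x}\otimes\rho_{Y|x}
\end{equation}
with $X$ finite and $Y$ finite-dimensional. The target is \emph{classical} if all $\rho_{Y|x}$ are diagonal in one basis $\{\ket y\}$. By a \emph{quantum target} we mean that no such condition is imposed. A \emph{memory} is a family of states $\sigma_{T|x}$ on a finite-dimensional system $T$. It gives rise to
\begin{equation}
\rho_{TY}=\sum_xP_X(x)\,\sigma_{T|x}\otimes\rho_{Y|x},
\end{equation}
whose marginals we denote by $\sigma_T$ and $\rho_Y$. For an integer $n\ge1$ we consider two limits on a quantum memory.
\begin{itemize}
\item An \emph{$n$-qubit memory} has $T=\C^{2^n}$.
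\item An \emph{$n$-bounded memory} has any finite dimension, but there is a state $\omega_T$ with
\begin{equation}\label{eq:bounded}
\sigma_{T|x}\le 2^n\omega_T\qquad\text{for all }x .
\end{equation}
That is, its max-information about $X$ is at most $n$.
\end{itemize}
An $n$-qubit memory is $n$-bounded with $\omega_T=I/2^n$, and we always make this choice for it. Every $n$-bounded memory satisfies
\begin{equation}\label{eq:atmostn}
I(T:Y)\le I(T:X)\le\sum_xP_X(x)D(\sigma_{T|x}\|\omega_T)\le n .
\end{equation}

A \emph{classical memory} is a finite random variable $U$ obtained from $X$ by a stochastic map. It has \emph{$k$ bits} if it takes at most $2^k$ values. For a given source, put
\begin{equation}
\mathsf C(k)=\max\{I(U:Y):\ U\text{ has $k$ bits}\},\qquad
\mathsf C^*(k)=\sup\{I(U:Y):\ I(U:X)\le k\}.
\end{equation}
There is no size limit in $\mathsf C^*$, and $\mathsf C(k)\le\mathsf C^*(k)$.

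The objective function of \cite{HY} is
\begin{equation}\label{eq:objective}
f_\alpha=(1-\alpha)H(T)+\alpha I(T:X)-\beta I(T:Y).
\end{equation}
We write $\mathcal I_{\alpha,\beta}(n)$ for its minimum over $n$-qubit memories and $\mathcal I^c_{\alpha,\beta}(k)$ for its minimum over classical memories of $k$ bits.

\subsection{The optimal trade-off}

The two kinds of memory and the two kinds of target give four \emph{settings}. To each we assign a number $\nu$:
\begin{equation}\label{eq:nu}
\begin{array}{l|cc}
 & \text{classical target} & \text{quantum target}\\ \hline
\text{$n$-qubit memory} & \nu=2 & \nu=1\\
\text{$n$-bounded memory} & \nu=1 & \nu=1
\end{array}
\end{equation}
In a fixed setting, let $\mathsf W_n(\theta,k)$ be the infimum of $\mathsf C(k)$ over all sources that admit a quantum memory with $I(T:Y)\ge\theta n$. This is the information that $k$ classical bits are guaranteed to retain.

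\begin{theorem}\label{thm:main}
Fix $\theta\in[0,1]$, $\kappa>0$ and one of the settings in \eqref{eq:nu}. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac1n\,\mathsf W_n(\theta,2^{\kappa n})
=\max\Big\{0,\ 1-\frac{1-\theta}{\min\{1,\nu\kappa\}}\Big\}.
\end{equation}
In the two settings with quantum targets, \eqref{eq:main} also holds when $\mathsf C$ is replaced by $\mathsf C^*$ in the definition of $\mathsf W_n$.
\end{theorem}

There are three regimes. If $\nu\kappa\le1-\theta$, all but $o(n)$ bits of the information can be lost. If $\nu\kappa\ge1$, at most $o(n)$ bits are lost. In between, a definite fraction is guaranteed. The proof is completed in Section~\ref{sec:tradeoff}.

\section{Classical simulation of a quantum $T$}\label{sec:sim}

\begin{theorem}\label{thm:sim}
Consider any source and any quantum memory in one of the settings \eqref{eq:nu}. For every integer $s$ with $1\le s\le n$, there is a classical memory $U$ of $100\,n^3\,2^{s/\nu}$ bits such that
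\begin{equation}\label{eq:sim}
I(U:Y)\ \ge\ n-2-\frac ns\big(n-I(T:Y)+3\big).
\end{equation}
In particular, $s=n$ gives $I(U:Y)\ge I(T:Y)-5$.
\end{theorem}

We will express $I(T:Y)$ through a sequence of binary tests, and estimate each test from a short classical message. Repeating the message produces a classical record from which $T$ can be prepared again, well enough to pass the tests that matter.

Throughout this section the source and the memory are fixed. We restrict $T$ to the support of $\omega_T$, so that $\omega_T>0$.

\subsection{Tests and probes}

A \emph{test} is an operator $0\le Q\le I$ on $TY$. If the target is classical, we only consider tests of the form $Q=\sum_yQ_y\otimes\proj y$. The \emph{width} of a test is
\begin{equation}
w(Q)=2^n\Tr Q(\omega_T\otimes\rho_Y).
\end{equation}
For an $n$-qubit memory and a classical target, $w(Q)=\sum_yP_Y(y)\Tr Q_y$.

A \emph{$(b,v)$-probe for width $r$} consists of a random variable $C$ independent of the source, a $b$-bit message $M$ obtained from $(X,C)$ by a stochastic map, and a function $G=G(C,M)$, with the following property. For every test $Q$ with $w(Q)\le r$, there are a Hermitian operator $O_G$ on $Y$ depending only on $G$, and a fixed operator $V$ on $Y$, such that for all $x$
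\begin{equation}\label{eq:probe}
\E[O_G\,|\,X=x]=\Tr_T\big[(\sigma_{T|x}\otimes I)Q\big],\qquad
\E[O_G^2\,|\,X=x]\le V,\qquad \Tr\rho_YV\le v .
\end{equation}
Note that $C$, $M$ and $G$ do not depend on the test.

\begin{lemma}\label{lem:probes}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] Every $n$-bounded memory has a $(1,\pi r)$-probe for width $r$.
\item[(b)] If the target is classical, every $n$-qubit memory has a $(b,3)$-probe for width $r$ with $b\le8\sqrt r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Work in an eigenbasis $\{\ket i\}$ of $\omega_T$, with eigenvalues $\lambda_i$, and put $\lambda_{ij}=\min\{\lambda_i,\lambda_j\}$. Regard the Hermitian matrices as a real Hilbert space with inner product $\Tr AB$. Let $A_x$ have entries $(A_x)_{ij}=(\sigma_{T|x})_{ij}/\sqrt{\lambda_{ij}}$. By \eqref{eq:bounded}, $\sigma_{T|x}^{1/2}\omega_T^{-1}\sigma_{T|x}^{1/2}\le2^nI$. Hence
\begin{equation}
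\|A_x\|_2^2\le\sum_{i,j}|(\sigma_{T|x})_{ij}|^2\big(\lambda_i^{-1}+\lambda_j^{-1}\big)
=2\Tr\sigma_{T|x}\omega_T^{-1}\sigma_{T|x}\le2^{n+1}.
\end{equation}
Let $C$ be a standard Gaussian vector of this Hilbert space, so that $\E\,C_{ij}C_{kl}=\delta_{il}\delta_{jk}$. Given $X=x$ and $C$, choose $M\in\{\pm1\}$ with mean $2^{-(n+1)/2}\|A_x\|_2\sgn\Tr(CA_x)$, and put $G=MC$. Since $\E[C\sgn\Tr(CA_x)]=\sqrt{2/\pi}\,A_x/\|A_x\|_2$, we have
\begin{equation}
\E[G\,|\,X=x]=(\pi2^n)^{-1/2}A_x .
\end{equation}
For a test $Q$, let $Q_{ij}=\bra iQ\ket j$, which is an operator on $Y$, and define
\begin{equation}
O_G=(\pi2^n)^{1/2}\sum_{i,j}\sqrt{\lambda_{ij}}\;G_{ij}\,Q_{ji}.
\end{equation}
This operator is Hermitian and satisfies the first condition of \eqref{eq:probe}. Its square does not depend on $M$. Each $Q_{ji}Q_{ij}=Q_{ij}^\dagger Q_{ij}$ is positive, so
\begin{equation}
\E[O_G^2\,|\,X=x]=\pi2^n\sum_{i,j}\lambda_{ij}Q_{ji}Q_{ij}
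\le\pi2^n\sum_j\lambda_j(Q^2)_{jj}
\le\pi2^n\sum_j\lambda_jQ_{jj}=:V .
\end{equation}
Finally, $\Tr\rho_YV=\pi w(Q)\le\pi r$.

(b) Put $b=2\lceil\max\{4,\sqrt r\}\rceil\le8\sqrt r$. Let $C=(g_1,\dots,g_{2^b})$ be independent standard complex Gaussian vectors in $T$, normalised by $\E\proj{g_l}=I$. Given $X=x$, the encoder draws a unit eigenvector $\psi$ of $\sigma_{T|x}$ with probability equal to its eigenvalue. The message $M$ is the index $l$ maximising $|\langle\psi|g_l\rangle|$, and $G=g_M$.

Condition on $\psi$, and choose an orthonormal basis with $\ket0=\psi$. Then
\begin{equation}
G=\sqrt A\,e^{i\varphi}\ket0+\sum_{j\ge1}\zeta_j\ket j ,
\end{equation}
where $\varphi$ is a uniform phase, the $\zeta_j$ are standard complex Gaussians, and $A$ is the maximum of $2^b$ independent exponential variables of mean one. All these variables are independent. We have $\E A=\sum_{l\le2^b}1/l$ and $\operatorname{Var}A=\sum_{l\le2^b}1/l^2<2$. Thus $t:=\E A-1\ge b/2\ge\max\{4,\sqrt r\}$.

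Let $O_G$ be diagonal, with entries $O_G(y)=(\bra GQ_y\ket G-\Tr Q_y)/t$. Writing $q_{ij}=\bra iQ_y\ket j$, we obtain
\begin{equation}\label{eq:threeterms}
t\,O_G(y)=(A-1)q_{00}
+2\sqrt A\,\operatorname{Re}\sum_{j\ge1}e^{-i\varphi}\zeta_jq_{0j}
+\sum_{i,j\ge1}(\bar\zeta_i\zeta_j-\delta_{ij})q_{ij}.
\end{equation}
Therefore $\E[O_G(y)\,|\,\psi]=\bra\psi Q_y\ket\psi$, and averaging over $\psi$ gives the first condition of \eqref{eq:probe}. The three terms in \eqref{eq:threeterms} are orthogonal in $L^2$, so
\begin{align}
t^2\,\E[O_G(y)^2\,|\,\psi]
&=\E(A-1)^2\,q_{00}^2+2\,\E A\sum_{j\ge1}|q_{0j}|^2+\sum_{i,j\ge1}|q_{ij}|^2\nonumber\\
&\le(t^2+2)+2(t+1)+\Tr Q_y .
\end{align}
Let $V$ be diagonal with entries $(t^2+2t+4+\Tr Q_y)/t^2$. Since $2t+4\le t^2$ and $w(Q)\le r\le t^2$, we get $\Tr\rho_YV\le3$.
\end{proof}

\subsection{Preparing $T$ from repeated probes}

Run a probe $J$ times with fresh randomness. The outcomes $G_1,\dots,G_J$ are independent and identically distributed given $X$. For a classical variable $B$, write $\sigma_{T|B}=\E[\sigma_{T|X}|B]$ and $\rho_{Y|B}=\E[\rho_{Y|X}|B]$.

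\begin{lemma}\label{lem:conditioning}
Take a $(b,v)$-probe for width $r$. Let $0\le j<J$ and $B=(G_1,\dots,G_j)$, and put
\begin{equation}
\tau_{TY}=\E\big[\sigma_{T|B}\otimes\rho_{Y|B}\big].
\end{equation}
Then $\tau_{TY}$ has marginals $\sigma_T$ and $\rho_Y$, and $I(T:Y)_\tau\le I(B:Y)$. Moreover, every test of width at most $r$ satisfies
\begin{equation}\label{eq:conditioning}
\big|\Tr Q(\rho_{TY}-\tau_{TY})\big|^2\le4v\,I(G_{j+1}:Y|B).
\end{equation}
\end{lemma}

\begin{proof}
The marginals are immediate. The state $\tau_{TY}$ results from preparing $\sigma_{T|B}$ from $B$, so data processing gives $I(T:Y)_\tau\le I(B:Y)$.

For any states $\rho,\rho'$ we have $\rho-\rho'=(\sqrt\rho-\sqrt{\rho'})\sqrt\rho+\sqrt{\rho'}(\sqrt\rho-\sqrt{\rho'})$. Also, monotonicity of the Petz--R\'enyi divergence in its order gives
\[
\|\sqrt\rho-\sqrt{\rho'}\|_2^2=2-2\Tr\sqrt\rho\sqrt{\rho'}\le-2\ln\Tr\sqrt\rho\sqrt{\rho'}\le D(\rho\|\rho').
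\]
Hence, by the Cauchy--Schwarz inequality, every Hermitian $O$ satisfies
\begin{equation}\label{eq:cs}
|\Tr O(\rho-\rho')|\le\Big(\sqrt{\Tr\rho O^2}+\sqrt{\Tr\rho'O^2}\Big)\sqrt{D(\rho\|\rho')}.
\end{equation}

Write $G=G_{j+1}$. We use \eqref{eq:cs} with $O=O_G$, $\rho=\rho_{Y|B,G}$ and $\rho'=\rho_{Y|B}$. Because $G$ and $B$ are independent given $X$, the first condition of \eqref{eq:probe} yields
\begin{equation}
\E\Tr O_G\rho_{Y|B,G}=\E\Tr O_G\rho_{Y|X}=\Tr Q\rho_{TY},\qquad
\E\Tr O_G\rho_{Y|B}=\Tr Q\tau_{TY}.
\end{equation}
In the same way, the other two conditions yield
\begin{equation}
\E\Tr O_G^2\rho_{Y|B,G}\le\E\Tr V\rho_{Y|X}\le v,\qquad
\E\Tr O_G^2\rho_{Y|B}\le\E\Tr V\rho_{Y|B}\le v .
\end{equation}
Finally, $\E D(\rho_{Y|B,G}\|\rho_{Y|B})=I(G:Y|B)$. Taking expectations in \eqref{eq:cs} and applying the Cauchy--Schwarz inequality again proves \eqref{eq:conditioning}.
\end{proof}

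\subsection{From tests to mutual information}

For states $\rho,\rho'$ and $\gamma\ge1$, let
\begin{equation}
E_\gamma(\rho\|\rho')=\Tr(\rho-\gamma\rho')_+=\max_{0\le Q\le I}\Tr Q(\rho-\gamma\rho').
\end{equation}
This lies in $[0,1]$ and is non-increasing in $\gamma$. Frenkel's integral formula \cite{Frenkel}, in the form given in \cite{HT}, states that
\begin{equation}
D(\rho\|\rho')=\log e\int_1^\infty\Big(\frac{E_\gamma(\rho\|\rho')}{\gamma}+\frac{E_\gamma(\rho'\|\rho)}{\gamma^2}\Big)d\gamma .
\end{equation}
The first term contributes $\int_0^\infty E_{2^u}(\rho\|\rho')\,du$, and the second contributes between $0$ and $\log e$. Consequently
\begin{equation}\label{eq:layers}
\sum_{m\ge1}E_{2^m}(\rho\|\rho')\ \le\ D(\rho\|\rho')\ \le\ 3+\sum_{m\ge1}E_{2^m}(\rho\|\rho').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
\emph{The classical memory.} Put $r=2^s$. If $\nu=1$, use the probe of Lemma~\ref{lem:probes}(a) and set $J=13rn^3$. If $\nu=2$, use the probe of Lemma~\ref{lem:probes}(b) and set $J=12n^3$. In both cases $J\ge4vn^3$ and $Jb\le100n^32^{s/\nu}$.

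Write $G^J=(G_1,\dots,G_J)$, and define $C^J$ and $M^J$ likewise. Since $C^J$ is independent of the source,
\[
I(G^J:Y)\le I(C^JM^J:Y)=I(M^J:Y|C^J).
\]
So for some fixed value of $C^J$, the $Jb$-bit memory $U=M^J$ satisfies $I(U:Y)\ge I(G^J:Y)$.

If $I(G^J:Y)\ge n$, then \eqref{eq:sim} holds by \eqref{eq:atmostn}. Otherwise the chain rule provides $j<J$ with $I(G_{j+1}:Y|G_1,\dots,G_j)\le n/J\le1/(4vn^2)$. For this $j$, Lemma~\ref{lem:conditioning} gives a state $\tau_{TY}$ with marginals $\sigma_T,\rho_Y$ such that
\begin{equation}\label{eq:tau}
I(U:Y)\ge I(T:Y)_\tau,\qquad
|\Tr Q(\rho_{TY}-\tau_{TY})|\le\frac1n\quad\text{whenever }w(Q)\le2^s .
\end{equation}

\emph{The tests.} Define
\begin{equation}
\Omega=\tfrac12(\sigma_T+\omega_T)\otimes\rho_Y,\qquad e_m=E_{2^m}(\rho_{TY}\|\Omega),
\end{equation}
and let $Q_m$ project onto the positive eigenspace of $\rho_{TY}-2^m\Omega$. If the target is classical, $Q_m$ is block diagonal in $y$, as required of a test.

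By \eqref{eq:bounded}, $\rho_{TY}\le2^n\omega_T\otimes\rho_Y\le2^{n+1}\Omega$, so $e_m=0$ for $m>n$. Also $D(\rho_{TY}\|\Omega)\ge I(T:Y)$. Thus \eqref{eq:layers} gives
\begin{equation}\label{eq:sume}
\sum_{m=1}^ne_m\ge I(T:Y)-3 .
\end{equation}
Since $\Tr Q_m(\rho_{TY}-2^m\Omega)=e_m\ge0$, we have $\Tr Q_m\Omega\le2^{-m}$, and hence $w(Q_m)\le2^{n+1-m}$. Put $m_0=n-s+1$. Then \eqref{eq:tau} applies to $Q_m$ for every $m\ge m_0$.

\emph{Summing the layers.} We have $\sigma_T\otimes\rho_Y\le2\Omega$. So for $m\ge m_0$,
\begin{equation}
E_{2^{m-1}}(\tau_{TY}\|\sigma_T\otimes\rho_Y)
\ge\Tr Q_m\tau_{TY}-2^m\Tr Q_m\Omega\ge e_m-\frac1n .
\end{equation}
For $1\le m<m_0$, the left-hand side is at least $e_{m_0}-1/n$, by monotonicity in $\gamma$. The lower bound in \eqref{eq:layers} now yields
\begin{equation}
I(T:Y)_\tau\ge\sum_{m=2}^n\Big(e_{\max\{m,m_0\}}-\frac1n\Big)\ge(n-s)e_{m_0}+\Sigma-2,
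\qquad \Sigma:=\sum_{m=m_0}^ne_m .
\end{equation}
The sum $\Sigma$ has $s$ non-increasing terms, so $e_{m_0}\ge\Sigma/s$ and $I(T:Y)_\tau\ge n\Sigma/s-2$. Finally, $e_m\le1$ and \eqref{eq:sume} imply $\Sigma\ge I(T:Y)-3-(n-s)$. Together with \eqref{eq:tau}, this proves \eqref{eq:sim}.
\end{proof}

\begin{remark}
Both probes adapt known protocols for a single binary measurement. Sending the sign of a Gaussian projection appears in \cite{KNR}, and Shi and Zhu \cite{SZ} used such sketches to simulate entanglement-assisted communication. The weights $\min\{\lambda_i,\lambda_j\}$ are what allow the estimator here to be operator valued. Sending the best of many shared random vectors is the square-root protocol for the vector-in-subspace problem \cite{Raz,KR}; see also \cite{GS}. Conditioning until the next sample is uninformative is the method of \cite{RT,BH}.
\end{remark}

\section{Quantum advantage for classical $Y$}\label{sec:classical}

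\subsection{A source with a hidden partition}

Let $d=2^n$, let $r\ge1$ be an integer, and let $\Gamma$ be a nontrivial finite group. Choose independently and uniformly
\[
X=(X_1,\dots,X_d)\in\Gamma^d,\qquad c:[d]\to[r],\qquad S=(S_1,\dots,S_r)\in\Gamma^r .
\]
The target is
\begin{equation}\label{eq:source}
Y=(c,Z),\qquad Z_i=X_iS_{c(i)} .
\end{equation}
It reveals a partition of the coordinates into $r$ classes, and it reveals the data on each class up to a common unknown factor. Note that $Z$ is uniform on $\Gamma^d$ and independent of $(c,S)$.

Let $R$ be a nontrivial irreducible unitary representation of $\Gamma$, of dimension $K$. Define an isometry $V_x:\C^K\to\C^d\otimes\C^K$ and a memory by
\begin{equation}\label{eq:memory}
V_x=\frac1{\sqrt d}\sum_{i=1}^d\ket i\otimes R(x_i),\qquad \sigma_{T|x}=\frac1KV_xV_x^\dagger .
\end{equation}

\begin{lemma}\label{lem:quantumvalue}
The memory \eqref{eq:memory} is $n$-bounded with $\omega_T=I/(dK)$. It satisfies $I(T:X)=n$ and $I(T:Y)\ge n-\log r$.
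\end{lemma}

\begin{proof}
We have $\sigma_{T|x}\le I/K=2^n\omega_T$. The average of $R$ over $\Gamma$ vanishes, so $\sigma_T=I/(dK)$. Thus $H(T)=n+\log K$, while $H(T|X)=\log K$. Given $Y=(c,z)$,
\[
V_X=\sum_{a=1}^r\Big(\frac1{\sqrt d}\sum_{i:c(i)=a}\ket i\otimes R(z_i)\Big)R(S_a)^{-1}.
\]
The $r$ operators in parentheses are determined by $Y$, and each has rank at most $K$. So the state of $T$ given $Y$ has rank at most $rK$, and $H(T|Y)\le\log(rK)$.
\end{proof}

\subsection{Memories of $n$ qubits}

For $\Gamma=\{\pm1\}$ we have $K=1$, and \eqref{eq:memory} is the $n$-qubit state
\begin{equation}\label{eq:phase}
\ket{\psi_x}=\frac1{\sqrt d}\sum_{i=1}^dx_i\ket i .
\end{equation}

\begin{theorem}\label{thm:signs}
For the source \eqref{eq:source} with $\Gamma=\{\pm1\}$, the $n$-qubit memory \eqref{eq:phase} has $I(T:Y)\ge n-\log r$. Every classical memory of $k$ bits has
\begin{equation}
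I(U:Y)\le2\delta+2\delta^2,\qquad \delta=\frac{k+3}{\sqrt r}.
\end{equation}
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:quantumvalue}. Fix a value $u$ of positive probability, and put $\ell_u=-\log P_U(u)$ and $f(x)=P_{U|X}(u|x)/P_U(u)$. Then $\E f(X)=1$ and $0\le f\le2^{\ell_u}$.

Let $S_c$ denote the vector $(S_{c(i)})_{i\in[d]}$, and multiply vectors coordinatewise. The likelihood ratio of $Y$ given $U=u$ is
\[
g(c,z)=\frac{P_{Y|U}(c,z|u)}{P_Y(c,z)}=\E_Sf(zS_c).
\]
The product of two independent copies of $S$ is again uniform. Hence, with $X,c,S$ independent,
\begin{equation}
\E g(Y)^2=\E\,f(X)f(XS_c).
\end{equation}
Given $S$, the coordinates of $S_c$ are independent signs with mean $\mu=\frac1r\sum_aS_a$. In terms of the Fourier--Walsh coefficients of $f$, therefore,
\begin{equation}
\E g(Y)^2=\E_S\sum_{A\subseteq[d]}\mu^{|A|}\hat f(A)^2 .
\end{equation}
The hypercontractive inequality \cite[Chapter 9]{OD} states that $\sum_A\eta^{|A|}\hat f(A)^2\le\|f\|_{1+\eta}^2$ for $0\le\eta\le1$. Since $\E f^{1+\eta}\le2^{\eta\ell_u}$, the right-hand side is at most $2^{2\eta\ell_u}$. Taking $\eta=|\mu|$ and using Jensen's inequality, we obtain
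\begin{equation}\label{eq:klu}
D(P_{Y|U=u}\|P_Y)\le\log\E g(Y)^2\le\log\E_S\,2^{2\ell_u|\mu|}.
\end{equation}

Changing one sign $S_a$ changes $|\mu|$ by at most $2/r$, and $\E|\mu|\le r^{-1/2}$. The bounded differences inequality \cite{McD} gives $\ln\E e^{\lambda|\mu|}\le\lambda/\sqrt r+\lambda^2/(2r)$ for $\lambda\ge0$. With $\lambda=2\ell_u\ln2$, the quantity \eqref{eq:klu} is at most $2\ell_u/\sqrt r+2\ell_u^2/r$.

It remains to average over $u$. We have $\E\ell_U=H(U)\le k$. Also $\Pr[\ell_U>k+a]\le2^{-a}$ for all $a\ge0$, which implies $\E\ell_U^2\le k^2+2k\log e+2(\log e)^2\le(k+3)^2$.
\end{proof}

\begin{remark}
This source is a relative of hidden matching \cite{BJK,GKKRW} and of its extensions to larger blocks \cite{DM}. The use of hypercontractivity follows \cite{GKKRW}. Choosing the classes by a uniformly random function turns the Fourier weights into an average of noise operators, so the estimate does not depend on $d$. The classes can then be so large that almost the whole quantum memory is relevant.
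\end{remark}

\subsection{Memories of unrestricted dimension}

The square root in Theorem~\ref{thm:signs} has a simple cause: $k$ stored signs determine about $k^2/2$ pairwise products, and each pair lies in one class with probability $1/r$. A sufficiently noncommutative group removes this effect.

A finite group is \emph{$D$-quasirandom} if every nontrivial irreducible representation has dimension at least $D$. Such groups exist for every $D$, since $\mathrm{SL}_2(\mathbb F_q)$ is $\frac{q-1}2$-quasirandom for each odd prime $q$; see \cite{Gowers}.

\begin{lemma}\label{lem:mixing}
Let $\Gamma$ be $D$-quasirandom, and let $F_1,\dots,F_r:\Gamma\to[0,L]$ each have mean one. For uniform $S\in\Gamma^r$, put $\Lambda(S)=\E_{x\in\Gamma}\prod_{a=1}^rF_a(xS_a)$. Then $\E|\Lambda(S)-1|\le(rL^r)^{1/2}D^{-1/4}$.
\end{lemma}

\begin{proof}
Let $\phi_a(g)=\E_{y\in\Gamma}F_a(gy)F_a(y)$, so that $0\le\phi_a\le L$. Then $\E\Lambda=1$ and $\E\Lambda^2=\E_g\prod_a\phi_a(g)$.

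Write $\hat F_a(\xi)=\E_yF_a(y)\xi(y)$ for an irreducible representation $\xi$ of dimension $d_\xi$. The function $\phi_a$ has mean one and Fourier coefficients $\hat F_a(\xi)\hat F_a(\xi)^\dagger$. By Plancherel's identity, with sums over nontrivial $\xi$,
\[
\E_g(\phi_a(g)-1)^2\le\sum_\xi d_\xi\|\hat F_a(\xi)\|_2^4
\le\frac1D\Big(\sum_\xi d_\xi\|\hat F_a(\xi)\|_2^2\Big)^2
\le\frac{(\E F_a^2)^2}{D}\le\frac{L^2}D .
\]
Replacing the factors $\phi_a$ by $1$ one at a time gives $\E(\Lambda-1)^2=\E\Lambda^2-1\le rL^rD^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:groups}
Fix $n$, $r$, $k$ and $\varepsilon>0$, and let $\Gamma$ be $D$-quasirandom with $D$ sufficiently large in terms of these four numbers. For the source \eqref{eq:source}, the $n$-bounded memory \eqref{eq:memory} has $I(T:Y)\ge n-\log r$. Every classical memory of $k$ bits has
\begin{equation}\label{eq:groups}
I(U:Y)\le\frac1r\,I(U:X)+\varepsilon .
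\end{equation}
\end{theorem}

\begin{proof}
The first claim is again Lemma~\ref{lem:quantumvalue}. For $i\in[d]$, let $B_i=(c(j),Z_j)_{j<i}$. The function $c$ is independent of $(X,S,U)$. Averaging over the value $a=c(i)$ in the chain rule, we get
\begin{equation}\label{eq:chain}
I(U:Y)=\sum_{i=1}^dI(U:Z_i|Z_1,\dots,Z_{i-1},c)
=\frac1r\sum_{i=1}^d\sum_{a=1}^rI(U:X_iS_a|B_i).
\end{equation}

Fix $i$ and write $B=B_i$. The variables $B$, $S$ and $X_i$ are mutually independent. The pair $(B,S)$ is equivalent to $((c(j),X_j)_{j<i},S)$, so
\begin{equation}\label{eq:increment}
I(U:X_i|B,S)=I(U:X_i|X_1,\dots,X_{i-1}).
\end{equation}
Whenever $P(u|B)>0$, define functions on $\Gamma$ by
\[
F_a^{u,B}(z)=\frac{\Pr[U=u\,|\,B,\ X_iS_a=z]}{P(u|B)} .
\]
Each has mean one and is bounded by $1/P(u|B)$. Let $\Lambda^{u,B}(S)$ be the corresponding quantity of Lemma~\ref{lem:mixing}. Let $p(\,\cdot\,|U,B,S)$ be the conditional density of $X_i$ with respect to the uniform distribution. By Jensen's inequality, applied conditionally on $(U,B,S)$,
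\begin{equation}\label{eq:jensen}
\sum_aI(U:X_iS_a|B)-I(U:X_i|B,S)
=\E\log\frac{\prod_aF^{U,B}_a(X_iS_a)}{p(X_i|U,B,S)}
\le\E\log\Lambda^{U,B}(S).
\end{equation}

Take $0<\eta\le1/e$ and split the last expectation according to the size of $P(U|B)$. If $P(u|B)<\eta$, we use $\Lambda^{u,B}\le P(u|B)^{-r}$. These values of $u$ contribute at most $r2^k\eta\log(1/\eta)$. If $P(u|B)\ge\eta$, we use $\log\Lambda\le2|\Lambda-1|$ and $P(u|B,S)\le1$. Since $S$ is uniform and independent of $B$, Lemma~\ref{lem:mixing} applies with $L=1/\eta$. Altogether,
\begin{equation}
\E\log\Lambda^{U,B}(S)\le2^k\Big(r\eta\log\frac1\eta+2(r\eta^{-r})^{1/2}D^{-1/4}\Big).
\end{equation}
Choosing first $\eta$ small and then $D$ large makes this at most $\varepsilon r/d$, uniformly in $i$ and in the memory. Substituting \eqref{eq:increment} and \eqref{eq:jensen} into \eqref{eq:chain} gives \eqref{eq:groups}.
\end{proof}

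\begin{remark}
The memory \eqref{eq:memory} can be implemented by storing $n$ classical bits, if the encoder and the decoder share entanglement. Let $\Theta=\sum_je^{2\pi ij/d}\proj j\otimes I$. The $d$ projections $\Theta^aV_xV_x^\dagger\Theta^{-a}$, for $a\in[d]$, sum to the identity. The encoder measures their transposes on half of a maximally entangled state and stores $a$. The decoder applies $\Theta^{-a}$ and obtains $\sigma_{T|x}$.
\end{remark}

\section{Quantum advantage for quantum $Y$}\label{sec:quantum}

Let $d=2^n$, let $X$ be uniform on $\{\pm1\}^d$, and let $r\ge2$. With $p=1/r$, the target consists of $d$ qubits in the pure state
\begin{equation}\label{eq:qsource}
\ket{\phi_x}=\bigotimes_{i=1}^d\big(\sqrt{1-p}\,\ket0+x_i\sqrt p\,\ket1\big).
\end{equation}
Each qubit says little about its own sign. Together, however, they serve as a phase reference for the state \eqref{eq:phase}.

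\begin{theorem}\label{thm:quantum}
For the source \eqref{eq:qsource}, the $n$-qubit memory \eqref{eq:phase} has $I(T:Y)\ge n-\log r$. Every classical memory, of any size, has
\begin{equation}\label{eq:sdpi}
I(U:Y)\le2h_2(1/r)\,I(U:X).
\end{equation}
The inequality \eqref{eq:sdpi} also holds when $(X,Y)$ is replaced by any number of independent copies and $U$ encodes them jointly.
\end{theorem}

\begin{proof}
Let $\mu$ be the product Bernoulli$(p)$ distribution on $\{0,1\}^d$. Then $\rho_Y=\sum_z\mu(z)\proj z$ and $H(Y)=H(\mu)$. Write $\chi_z(x)=\prod_ix_i^{z_i}$, and let $\mathbf e_i$ be the $i$th unit vector. We have
\[
\ket{\psi_x}\otimes\ket{\phi_x}=\sum_{z\in\{0,1\}^d}\chi_z(x)\ket{v_z},\qquad
\ket{v_z}=\sum_{i=1}^d\sqrt{\frac{\mu(z\oplus\mathbf e_i)}d}\;\ket i\otimes\ket{z\oplus\mathbf e_i}.
\]
The characters $\chi_z$ are orthonormal and the vectors $v_z$ are mutually orthogonal. Hence the spectrum of $\rho_{TY}$ is the distribution $\mu'(z)=\frac1d\sum_i\mu(z\oplus\mathbf e_i)$, obtained from $\mu$ by flipping one random bit. The flip raises the expected number of ones by $1-2p$. Therefore
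\begin{equation}
H(TY)=H(\mu')\le-\sum_z\mu'(z)\log\mu(z)=H(\mu)+(1-2p)\log\frac{1-p}p\le H(Y)+\log r .
\end{equation}
As $H(T)=n$, the first claim follows.

Next consider one qubit $Y_i$. Let $B$ be a classical variable that is independent of $Y_i$ given $X_i$, and put $m_B=\E[X_i|B]$. The state of $Y_i$ given $B$ has determinant $(1-m_B^2)p(1-p)$. A qubit state with determinant $(1-u^2)/4$ has entropy
\begin{equation}\label{eq:series}
h_2\Big(\frac{1+u}2\Big)=1-\log e\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)} .
\end{equation}
This is a concave function of the determinant that vanishes at zero. So the entropy of $Y_i$ given $B$ is at least $(1-m_B^2)h_2(p)$, and $I(B:Y_i)\le h_2(p)\,\E m_B^2$. The first term of the series \eqref{eq:series} also gives $I(B:X_i)\ge\frac12\E m_B^2$. Hence $I(B:Y_i)\le2h_2(p)I(B:X_i)$.

We finish with the usual tensorisation of such inequalities (compare \cite{AG}). The pairs $(X_i,Y_i)$ are independent, and $Y_{<i}$ is prepared from $X_{<i}$. Thus
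\begin{equation}
I(U:Y)=\sum_iI(UY_{<i}:Y_i)\le\sum_iI(UX_{<i}:Y_i)
\le2h_2(p)\sum_iI(UX_{<i}:X_i)=2h_2(p)I(U:X).
\end{equation}
This argument does not depend on the number of qubits, so it covers independent copies of the source.
\end{proof}

\section{The optimal trade-off and the objective function}\label{sec:tradeoff}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $k=2^{\kappa n}$ and $\lambda=\min\{1,\nu\kappa\}$.

\emph{Lower bound.} For large $n$, let $s_n$ be the largest integer in $[1,n]$ with $100n^32^{s_n/\nu}\le k$. Then $s_n/n\to\lambda$. By Theorem~\ref{thm:sim}, every source with $I(T:Y)\ge\theta n$ satisfies
\[
\frac{\mathsf C^*(k)}n\ge\frac{\mathsf C(k)}n\ge1-\frac2n-\frac n{s_n}\Big(1-\theta+\frac3n\Big).
\]
The right-hand side tends to $1-(1-\theta)/\lambda$. Also $\mathsf C(k)\ge0$.

\emph{Upper bound for $\nu\kappa\ge1$.} The claimed limit is $\theta$. Let $X=Y$ be uniform on $\lceil\theta n\rceil$ bits. Then $n$ qubits retain at least $\theta n$ bits, and $\mathsf C^*(k)\le H(Y)\le\theta n+1$.

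\emph{Upper bound for $\nu\kappa<1$.} We first choose a \emph{hard source} for the setting.
\begin{itemize}
\item For $n$-qubit memories and classical targets, use Theorem~\ref{thm:signs} with $r=\lceil k+3\rceil^2$.
\item For $n$-bounded memories and classical targets, use Theorem~\ref{thm:groups} with $r=\lceil k\rceil$ and $\varepsilon=1$.
\item For quantum targets, use Theorem~\ref{thm:quantum} with $r=\lceil nk\rceil$.
\end{itemize}
In each case $\log r=\lambda n+O(\log n)$. The \emph{easy source} has $X=Y$ uniform on $n$ bits.

Put $q=\min\{1,(1-\theta)n/\log r\}$. Form a source that is hard with probability $q$ and easy otherwise, and include the indicator $F$ of the hard case in both $X$ and $Y$. On hard inputs, use the quantum memory of the relevant theorem. On easy inputs, store $\proj x\otimes I/K$, where $K=1$ except in the second case. This is an admissible memory for the setting, with $\omega_T$ maximally mixed. It satisfies
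\begin{equation}
I(T:Y)\ge I(T:Y|F)\ge(1-q)n+q(n-\log r)\ge\theta n .
\end{equation}

For a classical memory,
\begin{equation}
I(U:Y)\le1+(1-q)n+q\,I(U:Y|F=1).
\end{equation}
In the first two cases $U$ has $k$ bits, and the last term is at most $4$. In the third case we need only $I(U:X)\le k$. This implies $q\,I(U:X|F=1)\le k$, so the last term is at most $2h_2(1/r)k\le2\log(er)/n=O(1)$. Thus $I(U:Y)\le(1-q)n+O(1)$ in all cases. Since $q\to\min\{1,(1-\theta)/\lambda\}$, the upper bound follows.
\end{proof}

We now return to the objective function \eqref{eq:objective}. Let $0\le\alpha\le1<\beta$. Since $H(T)\ge I(T:X)$, every memory satisfies
\begin{equation}\label{eq:flower}
f_\alpha\ge I(T:X)-\beta I(T:Y).
\end{equation}
With \eqref{eq:atmostn}, this gives $\mathcal I_{\alpha,\beta}(n)\ge(1-\beta)n$, as observed in \cite{HY}. A constant memory gives $\mathcal I^c_{\alpha,\beta}(k)\le0$. The gap between the two optima is therefore never larger than $(\beta-1)n$. The sources above nearly attain this bound.

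\begin{corollary}\label{cor:objective}
Let $0\le\alpha\le1<\beta$, and let $n,k\ge1$ be integers.
\begin{enumerate}
\item[(a)] Some source with a classical target satisfies
\[
\mathcal I_{\alpha,\beta}(n)\le(1-\beta)n+2\beta\log(k+3),\qquad \mathcal I^c_{\alpha,\beta}(k)\ge-4\beta .
\]
\item[(b)] There is a number $r$, depending only on $\beta$, such that some source with a quantum target satisfies
\[
\mathcal I_{\alpha,\beta}(n)\le(1-\beta)n+\beta\log r,\qquad \mathcal I^c_{\alpha,\beta}(k')=0\quad\text{for every }k'.
\]
\item[(c)] For every $\varepsilon>0$, some source with a classical target has an $n$-bounded memory, of dimension depending on $k$ and $\varepsilon$, with
\[
f_1\le(1-\beta)n+\beta\log\lceil\beta\rceil,\qquad\text{while}\qquad \mathcal I^c_{1,\beta}(k)\ge-\varepsilon .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The memory \eqref{eq:phase} has $H(T)=I(T:X)=n$, so $f_\alpha=n-\beta I(T:Y)$. For the memory \eqref{eq:memory}, the same formula holds when $\alpha=1$. The classical bounds follow from \eqref{eq:flower}. For (a), use Theorem~\ref{thm:signs} with $r=(k+3)^2$. For (b), use Theorem~\ref{thm:quantum} with any $r\ge2$ such that $2\beta h_2(1/r)\le1$. For (c), use Theorem~\ref{thm:groups} with $r=\lceil\beta\rceil$ and error $\varepsilon/\beta$.
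\end{proof}

Part (a) with $k=n$ shows that the largest gap at equal size is $(\beta-1)n-O(\log n)$. Its bound is still $(\beta-1)n-o(n)$ for any $k=2^{o(n)}$. In part (b), no classical memory does better than storing nothing.

\section{Discussion and conclusion}\label{sec:discussion}

We have determined, up to $o(n)$ bits, how much relevant information a classical memory of a given size can be forced to lose against a quantum memory. The threshold depends on the part of the quantum memory that is not relevant, $n-I(T:Y)$. If this part is $\log r$ bits, the threshold lies at about $\sqrt r$ classical bits for $n$ qubits and a classical target. It lies at about $r$ bits in the other three settings.

The advantage concerns mutual information, which is the quantity that the bottleneck rewards. Suppose that many samples are stored in separate memories. Then $I(T:Y)$ is the error exponent for testing the data and the target for independence \cite{HP}. For a classical target, it is also the number of bits per sample saved in describing the targets \cite{DW}. It is not the accuracy of guessing $Y$ from one fixed measurement of $T$. For that task, $n$ qubits never beat $n$ bits, by the theorem of Frenkel and Weiner \cite{FW}. Our separations are also worst-case statements: the data in the examples have $2^n$ coordinates, and we make no claim about typical learning problems.

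The main question left open is the claim of \cite{Grimsmo} without a size limit. When $X$ and $Y$ are classical, can a quantum memory achieve a smaller value of $I(T:X)-\beta I(T:Y)$ than every classical memory? The sources of Section~\ref{sec:classical} do not decide this, because storing all of $X$ gives $I(X:Y)\ge(1-r/d)H(X)$. Quantum memories do win for more general differences $I(T:Z)-I(T:Y)$ \cite{BG,Stav}, but those results do not cover $Z=X$. Corollary~\ref{cor:objective}(c) restricts any proof of the claim. Even to match a quantum memory approximately, the classical memory must be allowed a size that is not bounded by any function of $I(T:X)$, $\beta$ and the error.

It would also be interesting to find the optimal polynomial factor in Theorem~\ref{thm:sim}, and the corresponding trade-off when $X$ is a quantum system.

\end{document}
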